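# Least integral input-to-state gains and the geometry of the state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral input-to-state stable system has many gains, that is, integrands for the energy term in its stability estimate. We ask which functions can be the least gain of a system, up to constants and for large arguments. For exponentially stable linear systems we give a complete answer in three settings: arbitrary Banach state spaces, state spaces of cotype $q<\infty$, and left-invertible semigroups on spaces of cotype $q$. On a Hilbert space, a least gain grows at most like $s^{2+K/\log\log s}$, and each such rate is attained by a diagonal system. If the semigroup is also left-invertible, the growth is at most quadratic. For analytic contraction semigroups on Hilbert spaces, the resolvent decides whether a superlinear least gain exists. The heat equation on an interval with Dirichlet boundary control has no least gain.

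## 1. Introduction

Stability estimates for a controlled system bound the state in terms of the initial value and some measure of the input. Consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0, \tag{1.1}$$
on a Banach space $X$, with a possibly unbounded control operator $B$. Following Sontag [17], the system is *integral input-to-state stable* (iISS) if there are comparison functions $\beta,\theta,\mu$ such that
$$\|x(t)\|\le\beta(\|x_0\|,t)+\theta\Big(\int_0^t\mu(\|u(r)\|)\,dr\Big) \tag{1.2}$$
for all initial values and bounded inputs. We call $\mu$ a *gain*. The more slowly it grows, the more inputs have finite energy.

Jacob, Nabiullin, Partington and Schwenninger [7] proved that a gain exists exactly when the semigroup is exponentially stable and $B$ is admissible for some Orlicz space $E_\Phi$. They also exhibited an iISS system for which no power $s^p$ is a gain. Whether ordinary input-to-state stability produces a gain was studied under additional hypotheses in [7, 8, 9, 16]. Arora, Preußler and Schwenninger [1] recently showed that it always does.

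These results provide *some* gain. Here we ask:

> *When does a system have a least gain, and which functions occur as least gains?*

For bounded $B\ne0$ the least gain is $\mu(s)=s$. For unbounded $B$ the answer depends on the geometry of $X$, as Table 1 shows. Condition $(C_q)$ says that $\Phi(s)/s^q$ is decreasing up to a constant, apart from a summable set of pairs of scales.

| Class of systems | Young functions $\Phi$ that are least gains | Realized by |
|---|---|---|
| $X$ arbitrary | those with the $\Delta_2$-condition | diagonal systems on $c_0$ |
| $X$ of cotype $q$ | those with $(C_q)$ | diagonal systems on $\ell^q$ |
| $X$ of cotype $q$, left-invertible semigroup | those with $\Phi(s)/s^q$ almost decreasing | damped translations on $L^q$-spaces |

*Table 1. The superlinear least gains, for $2\le q<\infty$.*

Thus no system on a Hilbert space has least gain $s^p$ with $p>2$. In particular, $L^p$-admissibility for such $p$ always extends to a strictly larger Orlicz space. Quadratic growth is nevertheless not the limit. The function $s^2\log s$ is a least gain, and the exact borderline is $s^{2+O(1/\log\log s)}$.

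Several earlier ideas enter. Musil, Pick and Takáč [13] showed that a rearrangement-invariant space contains a largest Orlicz space exactly when it contains the Orlicz space with the same fundamental function. Our Proposition 2.4 adapts this principle to gains. Condition $(C_q)$ is a variant of the almost concavity that Montgomery-Smith [12] introduced to compare Orlicz–Lorentz spaces, and its borderline is akin to Nakano's criterion for variable exponents [14]. Our contribution is to show that this condition exactly describes the least gains of all systems on spaces of cotype $q$.

The proof also yields a sharp resolvent test. For analytic semigroups, Le Merdy [11] and Haak and Kunstmann [4] characterized $L^p$-admissibility by a resolvent bound, assuming square function estimates. Hosfeld, Jacob and Schwenninger [6] extended this to a class of Young functions, under an admissibility hypothesis on $\Phi^{-1}(-A)$. Our hypothesis on $A$ does not involve $\Phi$, and we determine all Young functions for which the test is then valid.

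Section 2 reduces optimality to the response of the system to short pulses. Section 3 contains the classification. Section 4 treats parabolic systems, and Section 5 gives examples.

## 2. Gains of infinite-dimensional systems

### 2.1. The setting and definitions

Throughout, a *system* $\Sigma(A,B)$ is given by complex Banach spaces $X$ and $U$, the generator $A$ of an exponentially stable $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$, and an operator $0\ne B\in\mathcal L(U,X_{-1})$. We keep the symbols $A$ and $T(t)$ for the extensions to the extrapolation space $X_{-1}$. The system is *diagonal* if $U=\mathbb C$, $X=\ell^q$ or $c_0$, and $Ae_k=-\lambda_ke_k$ with $\lambda_k>0$.

The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ of its unbounded members. A *Young function* is a function $\Phi(s)=\int_0^s\varphi$, where $\varphi$ is right-continuous, nondecreasing and unbounded, and vanishes exactly at $0$.

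We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. *Functions of $s$ are always compared on $[1,\infty)$.* The $\Delta_2$-condition is $\mu(2s)\lesssim\mu(s)$. A function $h$ is *almost decreasing* if $h(\sigma)\lesssim h(s)$ for $1\le s\le\sigma$. Almost increasing functions are defined likewise.

For $u\in L^\infty(0,1;U)$, $\mu\in\mathcal K$ and $\alpha>0$, put
$$\Theta u=\int_0^1T(t)Bu(t)\,dt,\qquad \omega_\mu(\alpha)=\sup\Big\{\|\Theta u\|:\int_0^1\mu(\|u(t)\|)\,dt\le\alpha\Big\},$$
with $\|\Theta u\|=\infty$ if $\Theta u\notin X$. If $\omega_\mu(\alpha)$ is finite for one $\alpha$, then $\Theta:L^\infty\to X$ is bounded. Since $\tau^{-1}\int_0^\tau T(t)Bv\,dt\to Bv$ in $X_{-1}$ as $\tau\to0$, we have $\Theta\ne0$.

By exponential stability, it suffices to check (1.2) for $x_0=0$ and $t=1$ [7, Section 2.2]. Therefore
$$\mu\text{ is a gain}\iff\omega_\mu\text{ is finite and }\omega_\mu(0+)=0 .$$
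Every gain is unbounded, because $\Theta\neq0$.

The Orlicz space $E_\Phi$ is the closure of $L^\infty(0,1;U)$ in the Luxemburg norm. The system is $E_\Phi$-admissible exactly when $\omega_\Phi(1)<\infty$. Moreover, $E_\Psi\subset E_\Phi$ exactly when $\Phi(s)\le\Psi(Ks)$ for some $K$ and all large $s$; see [10].

**Definition 2.1.** A gain $\mu$ is a *least gain* if $\mu\lesssim\nu$ for every gain $\nu$. We call $E_\Phi$ the *largest admissible Orlicz space* if the system is $E_\Phi$-admissible and $E_\Phi$ contains every $E_\Psi$ for which it is admissible.

The minimum of two gains is a gain, as one sees by splitting the input. So if there is no least gain, every gain $\mu$ can be replaced by a gain $\nu\le\mu$ with $\liminf_{s\to\infty}\nu(s)/\mu(s)=0$.

### 2.2. Pulses and optimality

**Lemma 2.2.** *Let $\mu,\nu\in\mathcal K_\infty$.*

1. *If $\mu$ is a gain and $\mu\lesssim\nu$, then $\nu$ is a gain.*
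2. *If $\mu$ satisfies $\Delta_2$ and $\|\Theta u\|\lesssim1+\int_0^1\mu(\|u\|)$ for all $u$, then $\mu$ is a gain.*

*Proof.* (1) For each $\eta>0$ we have $\mu\le\eta+C_\eta\nu$ on $[0,\infty)$. Hence $\omega_\nu(\alpha)\le\omega_\mu(\eta+C_\eta\alpha)$.

(2) For each $R\ge1$ we have $\mu(R\,\cdot)\le1+C_R\,\mu$ on $[0,\infty)$. Applying the hypothesis to $Ru$ gives $\omega_\mu(\alpha)\le C(2+C_R\alpha)/R$. Let $\alpha\to0$ and then $R\to\infty$. ∎

We measure the response to pulses and to exponentials by
$$P(\tau)=\sup\{\|\Theta u\|:\|u\|_\infty\le1,\ |\{u\ne0\}|\le\tau\},\qquad \rho(\lambda)=\|(\lambda-A)^{-1}B\|_{\mathcal L(U,X)} .$$

**Lemma 2.3.** *For $\mu\in\mathcal K$ the following estimates hold:*
$$P(\tau)\le(1+\tau/\sigma)P(\sigma)\qquad(\tau\ge0,\ \sigma>0), \tag{2.1}$$
$$sP(\alpha/\mu(s))\le\omega_\mu(\alpha)\qquad(s,\alpha>0), \tag{2.2}$$
$$\rho(\lambda)\lesssim\rho(\sigma),\quad \sigma\rho(\sigma)\lesssim\lambda\rho(\lambda)\qquad(0<\sigma\le\lambda), \tag{2.3}$$
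$$\rho(\lambda)\lesssim P(1/\lambda)\qquad(\lambda\ge1). \tag{2.4}$$

*Proof.* For (2.1), cut the support into $\lceil\tau/\sigma\rceil$ pieces. Estimate (2.2) follows from the definitions. With $M=\sup_{\lambda>0}\lambda\|(\lambda-A)^{-1}\|$, the resolvent identity gives $\rho(\lambda)\le(1+M|\lambda-\sigma|/\lambda)\rho(\sigma)$ for all $\lambda,\sigma>0$. This implies (2.3). Finally, (2.4) follows from
$$(\lambda-A)^{-1}Bv=\sum_{k\ge0}e^{-k}\,T(k/\lambda)\int_0^{1/\lambda}e^{-\lambda t}T(t)Bv\,dt .\qquad∎$$

We call $\mu\in\mathcal K_\infty$ *saturated* if
$$\liminf_{s\to\infty}\,sP(1/\mu(s))>0 .$$
This means that pulses of large amplitude $s$ and duration $1/\mu(s)$ can move the state by a fixed amount. By (2.4), the bound $\rho(\mu(s))\gtrsim1/s$ implies that $\mu$ is saturated.

**Proposition 2.4.**

1. *A gain is least if and only if it is saturated.*
2. *If the system is $E_\Phi$-admissible, then $E_\Phi$ is the largest admissible Orlicz space if and only if $\Phi$ is saturated.*

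*Proof.* In (2) write $\mu=\Phi$. Suppose that $sP(1/\mu(s))\ge c>0$ for large $s$. If $\nu$ is a gain, (2.2) gives $c\le\omega_\nu(\nu(s)/\mu(s))$, and so $\mu\lesssim\nu$. If the system is $E_\Psi$-admissible and $K>\omega_\Psi(1)/c$, then
$$P(1/\Psi(Ks))<c/s\le P(1/\mu(s)).$$
Hence $\mu(s)<\Psi(Ks)$ for large $s$.

Now suppose that $\omega_\mu(1)<\infty$ and that $\mu$ is not saturated. We construct a Young function $\Psi$ that is a gain, and points $s_k\to\infty$, such that
$$\Psi(ks_k)\le\mu(s_k)/k .$$
This rules out optimality in both senses.

By (2.1), $P(\tau)\gtrsim\tau$ for $\tau\le1$. Hence $\mu(s)/s\to\infty$ along any sequence $s\to\infty$ on which $sP(1/\mu(s))\to0$. We can therefore choose $s_k\uparrow\infty$ such that
$$s_kP(1/\mu(s_k))\le2^{-k-1}k^{-2},\qquad d_k:=\frac{\mu(s_k)}{k^2s_k}\uparrow\infty .$$
Put $t_k=ks_k$. Then $d_kt_k=\mu(s_k)/k$, and (2.1) gives $t_kP(1/(d_kt_k))\le2^{-k}$.

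Let $\psi(r)=d_1r/t_1$ on $[0,t_1)$ and $\psi=d_k$ on $[t_{k-1},t_k)$ for $k\ge2$. Then $\Psi(s)=\int_0^s\psi$ is a Young function with $\Psi(t_k)\le\mu(s_k)/k$.

To see that $\Psi$ is a gain, let $\int_0^1\Psi(\|u\|)\le\alpha$ and set $w(r)=|\{\|u\|>r\}|$. Then $\int_0^\infty\psi w\le\alpha$ and $w(r)\le\alpha/\Psi(r)$. Cut $u$ into layers of height $\eta$, the $j$-th being supported in $\{\|u\|>(j-1)\eta\}$. Letting $\eta\to0$ yields
$$\|\Theta u\|\le\int_0^\infty P(w(r))\,dr .$$
For $k\ge2$, (2.1) gives
$$\int_{t_{k-1}}^{t_k}P(w(r))\,dr\le P\Big(\frac1{d_kt_k}\Big)\int_{t_{k-1}}^{t_k}\big(1+d_kt_kw(r)\big)\,dr\le2^{-k}(1+\alpha).$$
Consequently, for every $N\ge1$,
$$\omega_\Psi(\alpha)\le\int_0^{t_N}P(\alpha/\Psi(r))\,dr+2^{-N}(1+\alpha).$$
The function $P$ is bounded, and $P(0+)=0$ by (2.2). Thus $\omega_\Psi$ is finite, and $\omega_\Psi(0+)=0$ by dominated convergence. ∎

Since $P(\tau)\gtrsim\tau$ for $\tau\le 1$, the function $\mu(s)=s$ is a least gain exactly when the system is $L^1$-admissible.

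## 3. Least gains from the viewpoint of cotype

From now on $2\le q<\infty$. The only property of a space of cotype $q$ that we use is
$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\kappa\max_{\pm}\Big\|\sum_i\pm x_i\Big\|, \tag{3.1}$$
for a constant $\kappa$ and all finite families $(x_i)$. Hilbert spaces have cotype $2$, and $L^q$-spaces have cotype $q$.

**Definition 3.1.** Let $\Phi$ be a Young function and $h_n=2^{-qn}\Phi(2^n)$ for $n\ge0$. We say that $\Phi$ satisfies $(C_q)$ if there is $C_0\ge1$ such that
$$\sum_n\varepsilon_n<\infty,\qquad\text{where}\quad\varepsilon_n=\sum_{\substack{0\le m<n\\ h_n>C_0h_m}}2^{-q(n-m)} .$$

This condition depends only on the $\asymp$-class of $\Phi$. It implies $\Delta_2$, since each $n$ with $h_n>C_0h_{n-1}$ contributes $2^{-q}$ to the sum.

We state the classification first and prove it after two lemmas.

**Theorem 3.2.** *A function $\mu\in\mathcal K_\infty$ is a least gain of some system if and only if $\mu\asymp s$, or $\mu\asymp\Phi$ for a Young function $\Phi$ satisfying $\Delta_2$. In contrast, for every Young function $\Phi$ there is a diagonal system on $c_0$ whose largest admissible Orlicz space is $E_\Phi$.*

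**Theorem 3.3.** *For a Young function $\Phi$ the following are equivalent.*

1. *$\Phi$ is a least gain of some system whose state space has cotype $q$.*
2. *$E_\Phi$ is the largest admissible Orlicz space of some system whose state space has cotype $q$.*
3. *$\Phi$ satisfies $(C_q)$.*
4. *$\Phi$ is a least gain of a diagonal system on $\ell^q$.*

A semigroup is *left-invertible* if $\|T(t)x\|\gtrsim\|x\|$ for $x\in X$ and $0\le t\le1$. Every group has this property.

**Theorem 3.4.** *For a Young function $\Phi$ the following are equivalent.*

1. *$\Phi$ is a least gain of some system with a left-invertible semigroup on a space of cotype $q$.*
2. *$\Phi(s)/s^q$ is almost decreasing.*
3. *$\Phi$ is a least gain of a system with scalar input on an $L^q$-space, for which $e^tT(t)$ is a group of isometries.*

**Corollary 3.5.** *If $X$ has cotype $q$ and $\mu$ is a least gain, then there is $K$ such that*
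$$\mu(s)\le s^{\,q+K/\log\log s}\qquad\text{for all large }s. \tag{3.2}$$
*Conversely, let $\Phi$ be a Young function with $\Phi(s)\asymp s^{q+\delta(s)}$. If $\delta$ is nonincreasing and $\delta(s)\le K/\log\log s$ for large $s$, then $\Phi$ is a least gain of a diagonal system on $\ell^q$.*

For a Young function $\Phi$ we write $\gamma(s)=\Phi(s)/s$. This function is continuous, nondecreasing and unbounded. The next construction uses a discretizing sequence of the kind familiar from real interpolation [3].

**Lemma 3.6.** *Let $\Phi$ be a Young function, and let $X=\ell^q$ or $X=c_0$. There is a diagonal system on $X$ with*
$$\frac1{4s}\le\rho(\Phi(s))\le\frac4s\qquad(s\ge1).$$
*If $X=c_0$, it also satisfies $\|\Theta u\|\le1+\int_0^1\Phi(|u|)$.*

*Proof.* Put $s_0=1$, and let $s_{k+1}$ be the smallest $s\ge2s_k$ with $\gamma(s)\ge2\gamma(s_k)$. Set
$$\lambda_k=\Phi(s_k),\qquad b_k=\gamma(s_k),\qquad B=(b_k)_{k\ge0}.$$
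Since $b_k/\lambda_k=1/s_k$ is summable, $B\in X_{-1}$.

Let $s_k\le s<s_{k+1}$. Then
$$\rho(\Phi(s))\le\sum_j\frac{b_j}{\Phi(s)+\lambda_j}\le\sum_{j\le k}\frac{b_j}{\Phi(s)}+\sum_{j>k}\frac1{s_j}\le\frac4s .$$
If $s_{k+1}=2s_k$, the coordinate $k+1$ of $(\Phi(s)-A)^{-1}B$ is at least $1/(2s_{k+1})\ge1/(4s)$. Otherwise $b_{k+1}=2b_k$ by continuity, and the coordinate $k$ is at least $b_k/(2\Phi(s))\ge1/(4s)$.

Finally, $|(\Theta u)_k|\le\|u\|_\infty/s_k\to0$, and
$$|(\Theta u)_k|\le\frac{b_ks_k}{\lambda_k}+b_k\int_{\{|u|\ge s_k\}}|u|\le1+\int_0^1\Phi(|u|).\qquad∎$$

The following lemma is the source of the geometric obstruction. Saturation provides an efficient pulse at every scale, and cotype prevents their effects from cancelling.

**Lemma 3.7.** *Let $X$ have cotype $q$. If the system is $E_\Phi$-admissible and $\Phi$ is saturated, then $\Phi$ satisfies $(C_q)$.*

*Proof.* Put $\omega=\omega_\Phi(1)$. There are $c>0$ and $n_0$ such that, for each $n\ge n_0$, some input $u_n$ vanishes outside a set $E_n$ and satisfies
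$$\|u_n\|_\infty\le2^n,\qquad|E_n|\le1/\Phi(2^n),\qquad\|\Theta u_n\|\ge2c .$$

We first separate the supports. Let $F_n=\bigcup_{j\ge n+L}E_j$. By convexity $\Phi(2^{j+1})\ge2\Phi(2^j)$, so $|F_n|\le2/\Phi(2^{n+L})$. Estimates (2.1) and (2.2) give
$$\|\Theta(u_n\chi_{F_n})\|\le3\cdot2^nP\big(1/\Phi(2^{n+L})\big)\le3\cdot2^{-L}\omega .$$
Fix $L$ so that this is at most $c$, and put $v_n=u_n-u_n\chi_{F_n}$. Then $\|\Theta v_n\|\ge c$. Within each residue class modulo $L$, the $v_n$ have disjoint supports.

Set $K=(\kappa\omega/c)^q$ and $C_0=K+1$. Let $J$ be the set of $n\ge n_0$ for which $h_n>C_0h_m$ for some $m<n$. For $n\in J$, let $m_n$ be the largest such $m$, and put $a_n=2^{m_n-n}$. Then $\varepsilon_n\le2a_n^q$, and
$$\int_0^1\Phi(\|a_nv_n\|)\le\frac{\Phi(2^{m_n})}{\Phi(2^n)}=a_n^q\,\frac{h_{m_n}}{h_n}\le\frac{a_n^q}{C_0}.$$

Suppose that the sum of the $a_n^q$ over the elements of $J$ in one residue class exceeds $K$. Since $a_n\le1$, there is a finite set $I$ of such elements with
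$$K<\sum_{n\in I}a_n^q\le K+1 .$$
By disjointness, every input $v=\sum_{n\in I}\pm a_nv_n$ satisfies $\int_0^1\Phi(\|v\|)\le1$, and hence $\|\Theta v\|\le\omega$. Now (3.1) yields $c^q\sum_{n\in I}a_n^q\le(\kappa\omega)^q$, which contradicts the choice of $I$. Therefore $\sum_{n\ge n_0}\varepsilon_n\le2LK$. ∎

*Proof of Theorem 3.2.* Let $\mu$ be a least gain. By linearity $s\mapsto\mu(s/2)$ is also a gain, so $\mu$ satisfies $\Delta_2$. For large $s\le\sigma$, Proposition 2.4, (2.1) and (2.2) give
$$\frac cs\le P\Big(\frac1{\mu(s)}\Big)\le\frac{2\mu(\sigma)}{\mu(s)}\,P\Big(\frac1{\mu(\sigma)}\Big)\le\frac{2\omega_\mu(1)\,\mu(\sigma)}{\sigma\,\mu(s)} .$$
Thus $\mu(s)/s$ is almost increasing, and $\varphi(s)=\max_{1\le r\le s}\mu(r)/r$ satisfies $\varphi(s)\asymp\mu(s)/s$.

If $\varphi$ is bounded, then $\mu\asymp s$. Otherwise extend $\varphi$ by $\varphi(r)=r\varphi(1)$ on $[0,1]$. Then $\Phi(s)=\int_0^s\varphi$ is a Young function with $\mu(s/2)\le\Phi(s)\lesssim\mu(s)$ for $s\ge2$. By $\Delta_2$, we get $\Phi\asymp\mu$.

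Conversely, $s$ is a least gain whenever $B$ is bounded. For a Young function $\Phi$, the system on $c_0$ from Lemma 3.6 is $E_\Phi$-admissible, and $\Phi$ is saturated. By Proposition 2.4, $E_\Phi$ is its largest admissible Orlicz space. If $\Phi$ satisfies $\Delta_2$, then $\Phi$ is a gain by Lemma 2.2(2), and hence a least gain. Lemma 2.2(1) extends both conclusions to the $\asymp$-class. ∎

*Proof of Theorem 3.3.* The implication (4)⇒(1) is clear. Proposition 2.4 gives (1)⇒(2) and, together with Lemma 3.7, also (2)⇒(3).

For (3)⇒(4), take the system on $\ell^q$ from Lemma 3.6. Theorem 4.1 below, whose proof uses none of the theorems or lemmas of this section, shows that $\Phi$ is a gain. It is saturated because $\rho(\Phi(s))\gtrsim1/s$, so it is least. ∎

*Proof of Theorem 3.4.* Write $h(s)=\Phi(s)/s^q$. The implication (3)⇒(1) is clear.

(1)⇒(2). We know that $\Phi$ is saturated and satisfies $\Delta_2$. Let $s\le\sigma$ with $s$ large, in particular $\Phi(s)\ge1$. Rescaling a pulse of amplitude $\sigma$, we find an input $u$ that vanishes outside a set $E$ and satisfies
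$$\|u\|_\infty\le s,\qquad|E|\le1/\Phi(\sigma),\qquad\|\Theta u\|\gtrsim s/\sigma .$$
Put $N=\lfloor\Phi(\sigma)/\Phi(s)\rfloor$. Choose $t_1,\dots,t_N$ independently and uniformly in $(0,1)$, and let $Z(t)$ count the indices $i$ with $t\in t_i+E$. Since $N|E|\le1/\Phi(s)\le1$, independence gives
$$\mathbb E\big(e^{Z(t)}-1\big)\le e^{(e-1)N|E|}-1\lesssim1/\Phi(s).$$
By $\Delta_2$, we have $\Phi(js)\lesssim(e^j-1)\Phi(s)$ for all integers $j\ge0$. Hence the $t_i$ can be fixed so that $\int_0^2\Phi(sZ(t))\,dt\le C$, with $C$ independent of $s$ and $\sigma$.

For any choice of signs, the function $v=\sum_i\pm u(\cdot-t_i)$ satisfies $\|v(t)\|\le sZ(t)$. Therefore
$$\Big\|\sum_i\pm T(t_i)\Theta u\Big\|=\Big\|\int_0^2T(t)Bv(t)\,dt\Big\|\le(1+\|T(1)\|)\,\omega_\Phi(C).$$
Left-invertibility and (3.1) give $N^{1/q}s/\sigma\lesssim1$. Since $\Phi(\sigma)/\Phi(s)\le2N$, we conclude that $h(\sigma)\lesssim h(s)$.

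(2)⇒(3). On $L^q(\mathbb R)$ let $S(t)f=e^{-t}f(\cdot-t)$. For an input $u$ write $\tilde u(t)=e^{-t}u(t)$, extended by zero.

If $\inf_{s\ge1}h(s)>0$, then $\Phi\asymp s^q$. Take $T=S$ and $B=\delta_0$. Then $\Theta u=\tilde u$, so $s^q$ is a saturated gain.

Otherwise $h(s)\to0$. Put $s_0=1$, and let $s_{k+1}$ be the smallest $s>s_k$ with
$$\gamma(s)\ge2\gamma(s_k)\qquad\text{and}\qquad h(s)\le h(s_k)/2 .$$
By continuity, at least one of these is an equality at $s=s_{k+1}$. Set
$$\lambda_k=\Phi(s_k),\qquad c_k=h(s_k)^{1/q},\qquad\phi_k=\lambda_k\chi_{(0,1/\lambda_k)} .$$
Note that $c_k\|\phi_k\|_q=c_k\lambda_k^{1-1/q}=\gamma(s_k)$.

Let $T(t)$ act as $S(t)$ in each coordinate of $X=\ell^q(L^q(\mathbb R))$, and let $B=(c_k\phi_k)_k$. Since $\|\phi_k\|_1=1$ and $\sum_kc_k^q<\infty$, we have $B\in X_{-1}$. Moreover $(\Theta u)_k=c_k\,\phi_k*\tilde u$.

In the $k$-th coordinate, split $u$ at height $s_k$. Young's convolution inequality gives
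$$\|\Theta u\|\le\sum_k\gamma(s_k)\int_{\{|u|\ge s_k\}}|u|+\Big(\sum_kh(s_k)\int_{\{|u|<s_k\}}|u|^q\Big)^{1/q}.$$
Summing geometric series, we obtain for all $a\ge0$
$$a\sum_{s_k\le a}\gamma(s_k)\le2\Phi(a),\qquad a^q\sum_{s_k>a}h(s_k)\lesssim1+\Phi(a).$$
Thus $\|\Theta u\|\lesssim1+\int_0^1\Phi(|u|)$. Since (2) implies $\Delta_2$, Lemma 2.2 shows that $\Phi$ is a gain.

It remains to check saturation. Let $s_k\le s<s_{k+1}$ with $\tau=1/\Phi(s)\le1$, and take $u=s\chi_{(0,\tau)}$. Then $\tilde u\ge u/e$, and each $\phi_j*u$ is nonnegative with integral $s\tau=1/\gamma(s)$. We apply Hölder's inequality on its support.

- If $\gamma(s_{k+1})=2\gamma(s_k)$, use that $\phi_k*u$ is supported in $[0,2/\lambda_k]$. This gives $c_k\|\phi_k*u\|_q\ge\gamma(s_k)/(2\gamma(s))\ge1/4$.
- If $h(s_{k+1})=h(s_k)/2$, use that $\phi_{k+1}*u$ is supported in $[0,2\tau]$. This gives $c_{k+1}\|\phi_{k+1}*u\|_q\ge\frac12\big(h(s_{k+1})/h(s)\big)^{1/q}\gtrsim1$.

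In both cases $\|\Theta u\|\gtrsim1$, as required. ∎

*Proof of Corollary 3.5.* By Theorems 3.2 and 3.3, it suffices to prove (3.2) for a Young function satisfying $(C_q)$. Let $S=\sum_n\varepsilon_n$, and choose $D\ge1$ with $h_{n+1}\le Dh_n$ for all $n$.

Put $n_0=0$, and let $n_{i+1}$ be the first $n>n_i$ with $h_n>C_0h_{n_i}$, as long as one exists. Given $n$, let $j$ be the largest index with $n_j\le n$. Then $h_n\le C_0(C_0D)^jh_0$. If $j\ge1$, Jensen's inequality gives
$$j\,2^{-qn/j}\le\sum_{i<j}2^{-q(n_{i+1}-n_i)}\le S .$$
Hence $j\log(j/S)\le qn\log2$, so that $j=O(n/\log n)$. Thus $h_n\le e^{Cn/\log n}$ for large $n$, which yields (3.2).

For the converse, bounded factors and pairs with bounded $m$ do not affect $(C_q)$. We may therefore assume that $h_n=2^{n\delta_n}$, where $(\delta_n)$ is nonincreasing and $\delta_n\le K'/\log n$ with $K'>0$. Then $h_n/h_m\le2^{(n-m)\delta_n}$ for $m<n$. With $C_0=2^j$, the inequality $h_n>C_0h_m$ forces $n-m>(j/K')\log n$. Therefore
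$$\varepsilon_n\le2\,n^{-qj(\log2)/K'},$$
which is summable for large $j$. Theorem 3.3 applies. ∎

## 4. Least gains of parabolic systems

In this section the semigroup is analytic and $U$ is an arbitrary Banach space. We assume the dual square function estimate
$$\Big\|\int_0^\infty AT(r)g(r)\,dr\Big\|\lesssim\Big(\int_0^\infty\|g(r)\|^q\,\frac{dr}r\Big)^{1/q} \tag{$S_q$}$$
for all bounded measurable $X$-valued functions $g$ with compact support in $(0,\infty)$.

Diagonal systems on $\ell^q$ satisfy $(S_q)$. To see this, apply Hölder's inequality with respect to $dr/r$ in each coordinate. Analytic contraction semigroups on Hilbert spaces satisfy $(S_2)$. This follows by duality from McIntosh's estimate $\int_0^\infty\|rA^*T(r)^*y\|^2\,dr/r\lesssim\|y\|^2$; see [5, Chapter 7].

**Theorem 4.1.** *Let the semigroup be analytic and satisfy $(S_q)$, and let $\Phi$ satisfy $(C_q)$. Then the following are equivalent.*

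1. *$\Phi$ is a gain.*
2. *The system is $E_\Phi$-admissible.*
3. *$\rho(\Phi(s))\lesssim1/s$.*

**Theorem 4.2.** *Let the semigroup be analytic and satisfy $(S_q)$, and let $X$ have cotype $q$. A Young function $\Phi$ is a least gain if and only if it satisfies $(C_q)$ and $\rho(\Phi(s))\asymp1/s$.*

Thus the inverse function of $1/\rho$ is, up to equivalence, the only superlinear candidate for a least gain, and $(C_q)$ decides whether it is one.

By (2.3), multiplying $\Phi$ by a constant affects none of these statements, so we assume $\Phi(1)=1$. Both proofs rest on the next lemma. It uses integration by parts, in the spirit of [2], with a time step that may depend on the input. We write $k(r,t)=r/(r+t)^2$, so that $\int_0^\infty k(r,t)\,dt=1$.

**Lemma 4.3.** *Let the semigroup be analytic, let $\Phi$ satisfy $\Delta_2$, and suppose that $\rho(\Phi(s))\lesssim1/s$. Then*
$$\int_0^{1/\Phi(s)}\rho(1/r)\,\frac{dr}r\lesssim\frac1s\qquad(s\ge1). \tag{4.1}$$
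*Moreover, for every bounded input $u$ and every measurable $\tau:(0,1)\to(0,1]$, we can write*
$$\Theta u=y+\int_0^1AT(r/2)g(r)\,dr,$$
*where the integral converges absolutely in $X$ and*
$$\|y\|\lesssim\int_0^1\frac{\rho(1/\tau(t))}{\tau(t)}\,\|u(t)\|\,dt,\qquad\|g(r)\|\lesssim\rho(1/r)\int_{\{\tau>r\}}k(r,t)\,\|u(t)\|\,dt .$$
*The constants do not depend on $u$ or $\tau$.*

*Proof.* For $1/r$ between $\Phi(2^js)$ and $\Phi(2^{j+1}s)$ we have $\rho(1/r)\lesssim2^{-j}/s$. By $\Delta_2$, these ranges have uniformly bounded measure with respect to $dr/r$. Summing over $j\ge0$ gives (4.1).

Factoring $B$ through $(1/t-A)^{-1}B$ and using analyticity, we get
$$\|A^jT(t)B\|\lesssim t^{-j-1}\rho(1/t)\qquad(t>0,\ 0\le j\le3). \tag{4.2}$$
In particular, $\|T(\cdot)B\|$ is integrable on $(0,1)$ by (4.1). For $t,\tau>0$, Taylor's formula reads
$$T(t)B=\sum_{j=0}^2\frac{(-\tau)^j}{j!}A^jT(t+\tau)B-\frac12\int_0^\tau r^2A^3T(t+r)B\,dr .$$
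Apply this to $u(t)$ with $\tau=\tau(t)$ and integrate over $t$. The finite sum produces $y$. Its bound follows from (4.2) and the boundedness of the semigroup. The remainder has the stated form with
$$g(r)=-\frac{r^2}2\int_{\{\tau>r\}}A^2T(t+r/2)Bu(t)\,dt .$$
By (4.2) and (2.3),
$$r^2\|A^2T(t+r/2)B\|\lesssim\frac{r^2}{(t+r)^2}\cdot\frac{\rho(1/(t+r/2))}{t+r/2}\lesssim k(r,t)\,\rho(1/r).$$
This proves the bound on $g$. Together with $\|AT(r/2)\|\lesssim1/r$ and (4.1), it also gives absolute convergence and justifies the use of Fubini's theorem. ∎

*Proof of Theorem 4.1.* The implication (1)⇒(2) is clear, and (2)⇒(3) follows from (2.2) and (2.4). Assume (3), and recall that $\Phi$ satisfies $\Delta_2$.

We first show that
$$(a/\sigma)^q\lesssim\frac{\Phi(a)}{\Phi(\sigma)}+\varepsilon_n\qquad\text{for }1\le a\le\sigma,\quad2^n\le\sigma<2^{n+1}. \tag{4.3}$$
Let $2^m\le a<2^{m+1}$, so that $(a/\sigma)^q\le2^q\,2^{-q(n-m)}$. If $h_n>C_0h_m$, then $2^{-q(n-m)}\le\varepsilon_n$. Otherwise
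$$2^{-q(n-m)}\le C_0\,\Phi(2^m)/\Phi(2^n)\lesssim\Phi(a)/\Phi(\sigma).$$
This proves (4.3).

Given $u$, put $f=\max(\|u\|,1)$ and apply Lemma 4.3 with $\tau(t)=1/\Phi(f(t))$. By (3),
$$\|y\|\lesssim\int_0^1\Phi(f).$$

For $0<r\le1$ let $\sigma(r)=\Phi^{-1}(1/r)$ and $n(r)=\lfloor\log_2\sigma(r)\rfloor$. Then $\rho(1/r)\lesssim1/\sigma(r)$, and $\tau(t)>r$ means $f(t)<\sigma(r)$. Hence
$$\|g(r)\|\lesssim\int_{\{f<\sigma(r)\}}k(r,t)\,\frac{f(t)}{\sigma(r)}\,dt .$$

Put $\ell(r,t)=k(r,t)(t/r)^{1/2}=\sqrt{rt}/(r+t)^2$. Its integral over $(0,\infty)$ in either variable equals $\pi/2$. Also, $\int_0^\infty k(r,t)(t/r)^{-1/(2q-2)}\,dt$ is finite and independent of $r$. Hölder's inequality and (4.3) therefore give
$$\|g(r)\|^q\lesssim\int_{\{f<\sigma(r)\}}\ell(r,t)\Big(\frac{f(t)}{\sigma(r)}\Big)^qdt\lesssim r\int_0^1\ell(r,t)\,\Phi(f(t))\,dt+\varepsilon_{n(r)} .$$
Integrating with respect to $dr/r$, we obtain
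$$\int_0^1\|g(r)\|^q\,\frac{dr}r\lesssim\int_0^1\Phi(f)+\sum_n\varepsilon_n\log\frac{\Phi(2^{n+1})}{\Phi(2^n)} .$$
The last sum is finite by $\Delta_2$ and $(C_q)$.

Apply $(S_q)$ to truncations of $g(2\,\cdot)$ and pass to the limit. Since $\int_0^1\Phi(f)\le1+\int_0^1\Phi(\|u\|)$, we arrive at
$$\|\Theta u\|\lesssim1+\int_0^1\Phi(\|u\|).$$
By Lemma 2.2, $\Phi$ is a gain. ∎

*Proof of Theorem 4.2.* If $\Phi$ satisfies both conditions, it is a gain by Theorem 4.1. It is saturated by (2.4), and hence least.

Conversely, let $\Phi$ be a least gain. Theorem 3.3 gives $(C_q)$, and Theorem 4.1 gives $\rho(\Phi(s))\lesssim1/s$. For large $s$, saturation provides an input $u$ with
$$\|u\|_\infty\le s,\qquad|\{u\ne0\}|\le1/\Phi(s),\qquad\|\Theta u\|\ge c,$$
where $c>0$ is fixed. Apply Lemma 4.3 with the constant function $\tau=1/\Phi(Ks)$, where $K\ge1$. Then $g(r)=0$ for $r\ge\tau$, and $\|g(r)\|\lesssim s\rho(1/r)$. Using (4.1), $\Delta_2$ and (2.3), we obtain
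$$c\le C\,\frac{s\,\Phi(Ks)}{\Phi(s)}\,\rho(\Phi(Ks))+Cs\int_0^\tau\rho(1/r)\,\frac{dr}r\le C_K\,s\rho(\Phi(s))+\frac{C'}K ,$$
with $C'$ independent of $K$. Choosing $K\ge2C'/c$ gives $\rho(\Phi(s))\gtrsim1/s$. ∎

**Remark 4.4.** Condition $(C_q)$ is necessary in Theorem 4.1. Suppose that a Young function $\Phi$ violates it. The diagonal system on $\ell^q$ from Lemma 3.6 satisfies (3), and $\Phi$ is saturated. By Lemma 3.7, this system is not $E_\Phi$-admissible. So the resolvent test is valid for all analytic systems with $(S_q)$ exactly when $\Phi$ satisfies $(C_q)$.

## 5. Some examples

All generators below are self-adjoint, so Theorem 4.2 applies with $q=2$. None of the systems is $L^1$-admissible, because $\lambda\rho(\lambda)$ is unbounded. By Theorem 3.2, it therefore suffices to consider Young functions. Note that $s^p$, $p>1$, satisfies $(C_2)$ exactly when $p\le2$.

**Example 5.1.** Consider the heat equation $x_t=x_{\xi\xi}$ on $L^2(0,1)$ with $x(0,t)=0$ and Dirichlet control $x(1,t)=u(t)$, as in [7, Example 5.1]. The eigenvalues are $-\pi^2n^2$, and the coefficients of $B$ have modulus $\sqrt2\,\pi n$. Hence
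$$\rho(\lambda)^2=\sum_{n\ge1}\frac{2\pi^2n^2}{(\lambda+\pi^2n^2)^2}\asymp\lambda^{-1/2}\qquad(\lambda\ge1).$$
The only candidate is $s^4$, which violates $(C_2)$. The system has no least gain and no largest admissible Orlicz space.

It is known that this system is $L^p$-admissible exactly for $p>4$ [15]. (The range $p>2$ printed in the arXiv version of [7] should read $p>4$.) Our conclusion is that no correction of $s^4$, however fine, gives an optimal estimate.

With Neumann control $x_\xi(1,t)=u(t)$ instead, the eigenvalues are $-\pi^2(n-\frac12)^2$ and the coefficients have modulus $\sqrt2$. Then $\rho(\lambda)\asymp\lambda^{-3/4}$, and $s^{4/3}$ is a least gain.

**Example 5.2.** Let $A=\Delta-1$ on $L^2(\mathbb R^d)$, $d\le3$, and let $B=\delta_0$ be a point source. Plancherel's theorem gives $\rho(\lambda)=c_d(1+\lambda)^{d/4-1}$. The least gain is $s^{4/3}$ for $d=1$ and $s^2$ for $d=2$. For $d=3$ there is none.

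**Example 5.3.** For $b>0$ let $\Phi_b$ be a Young function comparable, for large $s$, to
$$s^{\,2+(\log\log s)^{-b}} .$$
Such a function is obtained as in the proof of Theorem 3.2. Let $\Sigma_b$ be the diagonal system on $\ell^2$ from Lemma 3.6, so that $\rho(\lambda)\asymp1/\Phi_b^{-1}(\lambda)$ for large $\lambda$.

By (4.2) and Hölder's inequality, $\Sigma_b$ is $L^p$-admissible for every $p>2$. It is not $L^2$-admissible, since $\lambda^{1/2}\rho(\lambda)$ is unbounded. The Lebesgue scale therefore does not distinguish these systems. Nevertheless, Theorem 4.2 and Corollary 3.5 show that $\Sigma_b$ has a least gain if and only if $b\ge1$.

Similarly, for each $a>0$, a Young function that behaves like $s^2(\log s)^a$ at infinity is a least gain of a diagonal system on $\ell^2$. By Theorem 3.4, it is not a least gain of any system with a left-invertible semigroup on a Hilbert space.

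## 6. Conclusions and outlook

By [1], every input-to-state stable linear system has an iISS gain. We have shown that there need not be a least one, and we have determined the possible least gains in the three classes of Table 1. On spaces of cotype $q$, diagonal systems already realize all superlinear ones. Left-invertible semigroups realize strictly fewer.

Two questions remain. First, Theorem 3.3 concerns the class of all spaces of cotype $q$. It identifies the least gains on $\ell^q$, $q\ge2$, but not on an arbitrary prescribed Banach space. Second, outside the setting of Section 4 our criterion for an individual system is Proposition 2.4, which involves the pulse response $P$. Theorem 4.1 fails without a hypothesis such as $(S_q)$, already for $\Phi(s)=s^2$ and analytic semigroups on Hilbert spaces [18]. It would be useful to have an explicit criterion for hyperbolic boundary control systems.
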